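\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large An edge based additive Schwarz preconditioner with a prescribed convergence factor for coercive finite volume element discretizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear finite volume elements in two and three dimensions, on shape regular meshes and partitions. The coefficient has bounded contrast inside each subdomain and arbitrary jumps between subdomains. We enlarge the coarse space of the edge based additive Schwarz method of Marcinkowski, Rahman, Loneland and Valdman, and replace their polylogarithmic bound by a prescribed one. Whenever the discretization is uniformly coercive, the nonsymmetric variant of the preconditioned operator is within any given $\eps\le1/2$ of the identity in the energy norm. For the symmetric variant a consistency error is added to $\eps$. Let $\ell=\log(1/\eps)$, and let $n$ be the largest local ratio of subdomain size to element size. The coarse space has $O(\ell\log(1+n/\ell))$ functions per subdomain in two dimensions and $O(n\min\{\ell,n\})$ in three. For the Laplacian on uniform meshes, small $\eps$ and large $n$, these orders are the smallest possible for any preconditioner consisting of interior solves, edge or face solves, and a coarse correction.
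\end{abstract}

\section{Introduction}\label{sec:intro}

The finite volume element (FVE) method looks for a finite element function whose fluxes balance the sources on every cell of a dual mesh. It is locally conservative and can be used on unstructured meshes. When the coefficient varies inside the elements, its matrix is in general nonsymmetric even though the differential problem is symmetric, and the system is usually solved by preconditioned GMRES, cf.\ \cite{SS}.

This paper concerns nonoverlapping Schwarz preconditioners for such systems, with coefficients that jump across subdomains. Our starting point is the edge based method of Marcinkowski, Rahman, Loneland and Valdman \cite[Theorems 4.1 and 4.2]{MRLV}. For plane problems with piecewise Lipschitz coefficients and a sufficiently small mesh size $h$, they proved that both variants of their preconditioned operator satisfy
\begin{equation}\label{eq:old}
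 a(Tu,Tu)\lesssim a(u,u),\qquad a(Tu,u)\gtrsim (1+\log(H/h))^{-2}a(u,u).
\end{equation}
Here $a$ is the energy form and $H$ is the subdomain size. With the estimate of \cite{EES}, this gives a GMRES convergence factor $1-c(1+\log(H/h))^{-4}$.

We move some functions from each edge space to the coarse space. For any $0<\eps\le1/2$, the nonsymmetric variant $S$ of the resulting method satisfies $\|I-S\|_a\le\eps$, and hence
\begin{equation}\label{eq:new}
 a(Su,Su)\le(1+\eps)^2a(u,u),\qquad a(Su,u)\ge(1-\eps)\,a(u,u).
\end{equation}
The GMRES convergence factor is then at most $\eps$. This holds in two and three dimensions. As in \cite{MRLV}, we assume shape regularity and bounded contrast inside each subdomain, while the Lipschitz condition and the restriction on $h$ are replaced by coercivity of the FVE form. Our main task is to determine how many coarse functions are needed. With $\ell=\log(1/\eps)$, and with $n\simeq H/h$ on quasi-uniform meshes, we prove that their number per subdomain is at most of the order
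\begin{equation}\label{eq:m}
 m_2(\ell,n)=\ell\log\Big(1+\frac n\ell\Big),\qquad m_3(\ell,n)=\frac{\ell n^2}{\ell+n}
\end{equation}
in two and three dimensions, respectively, whatever the jumps are. For the Laplacian on uniform meshes, small $\eps$ and large $n$, we prove a lower bound of the same order, valid for every coarse space and every choice of edge solvers. Some enlargement of the coarse space is therefore unavoidable in (\ref{eq:new}).

Other preconditioners for FVE systems include overlapping Schwarz methods \cite{CH}, multilevel methods \cite{LSXZ}, edge based methods for Crouzeix--Raviart elements \cite{LMR}, and standard and adaptive BDDC methods \cite{STX}. For symmetric problems the squared logarithm is sharp for the classical substructuring methods \cite{BS}. Spectral coarse spaces, cf.\ \cite{GLR,HKKR}, replace it by a quantity depending on an eigenvalue threshold, and the size of the coarse space is then an outcome of the computation. If all interface functions are included, one obtains a direct solver \cite{GLR}. A condition number close to one can also result from a large contrast \cite{LMWX}.

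The closest quantitative results known to us concern oversampling. Solutions of a homogeneous equation with rough coefficients can be approximated to accuracy $e^{-\ell}$, on a set well separated from the boundary, by about $\ell^{d+1}$ functions \cite{BH,BL}, and in fact by $O(\ell^d)$ functions \cite{Ma}. This yields rapidly convergent overlapping methods \cite{SMS}. It does not directly cover an edge, which touches the boundary of the two subdomains sharing it. Compression of edges and faces is also the basic step of the approximate factorizations in \cite{HY,CCB}. Rank bounds for model problems and for Cauchy matrices can be found in \cite{CDGS,BT}. We are not aware of an earlier bound of the order (\ref{eq:m}) for variable coefficients or general meshes, even for the finite element method.

Several ingredients of our analysis are borrowed. The local eigenproblem is a transfer eigenproblem in the sense of \cite{BL,SP}, and in the symmetric case it is closely related to that of \cite{HKKR}. The use of Caccioppoli inequalities on many thin layers comes from \cite{BH,BL}; our layers pinch together at the ends of the edge. We combine the layers by comparing determinants, as in the study of harmonic functions of polynomial growth \cite{CM,Li}. In this way we pay for the average of the dimensions needed on the layers, and not for their sum. The lower bound uses a device of Ingham \cite{In}.

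Sections~\ref{sec:diff} and~\ref{sec:disc} describe the problem and its discretization. Section~\ref{sec:ASM} defines the preconditioners and states the main results, Theorems~\ref{thm:sym}, \ref{thm:nsym} and~\ref{thm:lower}. The first two follow from the abstract framework of Section~\ref{sec:abs} and the estimates of Section~\ref{sec:tools}. The third is proved in Section~\ref{sec:model}.

We write $x\lesssim y$ if $x\le Cy$, and $x\simeq y$ if $x\lesssim y\lesssim x$. The constant $C$ may depend on the dimension, on the shape regularity of the mesh, and on the constants $C_1$, $\alpha$, $\nu$ and $C_G$ introduced below. It does not depend on mesh sizes, the number of subdomains, the jumps or $\eps$.

\section{The differential problem}\label{sec:diff}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope and let $f\in L^2(\Omega)$. We consider
\[
 -\nabla\cdot(A\nabla u)=f\quad\mbox{in }\Omega,\qquad u=0\quad\mbox{on }\partial\Omega,
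\]
with a symmetric matrix $A(x)$. The domain is divided into polytopes $D_j$, and there are numbers $\lambda_j>0$ such that
\begin{equation}\label{eq:coef}
 \lambda_j|\xi|^2\le\xi^TA(x)\xi\le C_1\lambda_j|\xi|^2\qquad\forall x\in D_j,\ \xi\in\mathbb R^d.
\end{equation}
No relation between the $\lambda_j$ is assumed. We put $\lambda(x)=\lambda_j$ on $D_j$. For $G\subset\Omega$ let
\[
 a_G(u,v)=\int_GA\nabla u\cdot\nabla v\,dx,\qquad\|u\|_G^2=a_G(u,u).
\]
For $G=\Omega$ we write $a(u,v)$ and $\|u\|_a$. The induced operator norm is also denoted by $\|\cdot\|_a$.

\section{The discrete problem}\label{sec:disc}

Let $\mathcal T_h$ be a conforming, shape regular mesh of closed simplices $\tau$, each contained in some $\overline D_j$. Put $h_\tau=\diam\tau$ and $h=\max h_\tau$. The mesh need not be quasi-uniform. So that fluxes are defined, we assume that $A$ is continuous in the interior of every element; no modulus of continuity is prescribed. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions, and let $I_h$ denote nodal interpolation.

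We use the barycentric (Donald) dual mesh. The control volume $\omega_x$ of a node $x$ consists, in each element having $x$ as a vertex, of the points at which the barycentric coordinate of $x$ is the largest. For linear functions $u,v$ on $\tau$ let
\[
 a_{h,\tau}(u,v)=-\sum_{x\ \mathrm{vertex\ of}\ \tau}v(x)\int_{\partial\omega_x\cap\,\mathrm{int}\,\tau}A\nabla u\cdot\mathbf n\,ds,
\]
where $\mathbf n$ is the outer normal of $\omega_x$, and put $a_h=\sum_\tau a_{h,\tau}$. The FVE solution $u_h\in V_h$ satisfies
\begin{equation}\label{eq:FVE}
 a_h(u_h,v)=\sum_xv(x)\int_{\omega_x}f\,dx\qquad\forall v\in V_h.
\end{equation}
By Proposition~\ref{prop:fve} below, there is always a constant $M\lesssim1$ such that
\begin{equation}\label{eq:M}
 |a_{h,\tau}(u,v)|\le M\|u\|_\tau\|v\|_\tau .
\end{equation}
We call the discretization coercive, with constant $\alpha>0$, if
\begin{equation}\label{eq:coer}
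 a_h(u,u)\ge\alpha\|u\|_a^2\qquad\forall u\in V_h,
\end{equation}
and we define its consistency error by
\[
 \eta=\sup_{u,v\in V_h\setminus\{0\}}\frac{|a_h(u,v)-a(u,v)|}{\|u\|_a\|v\|_a}.
\]
If $\eta<1$, then (\ref{eq:coer}) holds with $\alpha=1-\eta$. For piecewise Lipschitz coefficients, Proposition~\ref{prop:fve} gives $\eta\lesssim h\max_j\lambda_j^{-1}\|\nabla A\|_{L^\infty(D_j)}$. The hypotheses of \cite{MRLV} thus imply (\ref{eq:coer}), cf.\ Lemma~5.2 there.

\section{An edge based ASM method}\label{sec:ASM}

Let $\Omega$ be partitioned into $N$ connected open Lipschitz polytopes $\Omega_k$, each resolved by $\mathcal T_h$ and contained in one $D_j$. Let $\Gamma=\bigcup_k\partial\Omega_k\setminus\partial\Omega$. For $k\ne l$, let $\Gamma_{kl}$ be the set of points of $\partial\Omega_k\cap\partial\Omega_l$ that lie neither on $\partial\Omega$ nor on the boundary of a third subdomain. The nonempty sets $\Gamma_{kl}$ are called \emph{edges}, also for $d=3$, where they are the subdomain faces. Sums over $kl$ count each edge once. The remainder $\mathcal W=\Gamma\setminus\bigcup\Gamma_{kl}$ consists of the crosspoints if $d=2$, and is the wire basket if $d=3$.

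With each edge we associate the open set $\Omega_{kl}=\Omega_k\cup\Gamma_{kl}\cup\Omega_l$ and the function
\[
 \rho_{kl}(x)=\dist(x,\Gamma_{kl})+\dist(x,\mathbb R^d\setminus\Omega_{kl}).
\]
Let $H_{kl}=\max\{\diam\Omega_k,\diam\Omega_l\}$, let $h_{kl}$ be the smallest diameter of an element in $\overline\Omega_{kl}$, and put
\[
 n=\max_{kl}H_{kl}/h_{kl}.
\]
We assume that every subdomain has at most $\nu$ edges, and that
\begin{equation}\label{eq:geom}
 |\{x\in\Omega_{kl}:\rho_{kl}(x)\le t\}|\le C_GH_{kl}^{d-2}\min\{t,H_{kl}\}^2\qquad\forall t>0.
\end{equation}
This holds for the usual conforming, shape regular coarse meshes. Indeed, there $\dist(y,\partial\Omega_{kl})\gtrsim\dist(y,\partial\Gamma_{kl})$ for $y\in\Gamma_{kl}$, so that $\rho_{kl}(x)\gtrsim\dist(x,\partial\Gamma_{kl})$. Moreover, the relative boundary $\partial\Gamma_{kl}$ consists of two points, or of a bounded number of segments of length at most $H_{kl}$. Condition (\ref{eq:geom}) itself does not require the edges to be flat.

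The basic spaces are those of \cite{MRLV}. The interior space $V_k$ consists of the functions in $V_h$ that vanish outside $\Omega_k$. The $a$-orthogonal complement $W$ of $\sum_{k=1}^NV_k$ is the space of discrete harmonic functions. Such a function is determined by its values on $\Gamma$, and has the least energy among the functions in $V_h$ with these values. The spaces $V_{kl}$ and $V_{\mathcal W}$ consist of the functions in $W$ that vanish at all nodes of $\Gamma\setminus\Gamma_{kl}$ and of $\Gamma\setminus\mathcal W$, respectively. Then
\[
 U_{kl}=V_k+V_l+V_{kl}
\]
is the space of all functions in $V_h$ that vanish at the nodes outside $\Omega_{kl}$. We let $R_{kl}u\in V_{kl}$ be the function that agrees with $u$ at the nodes of $\Gamma_{kl}$.

We now define the coarse space. Let $b$ be one of the forms $a$, $a_h$ and $a_h^*$, where $b^*(u,v)=b(v,u)$, and put
\[
 \mathcal N_{kl}(b)=\{w_{|\Omega_{kl}}:\ w\in V_h,\ \ b(w,v)=0\ \ \forall v\in U_{kl}\}.
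\]
If this space contains the constants, we keep only its elements with mean value zero. Then $a_{\Omega_{kl}}$ is an inner product on it. Consider the symmetric eigenproblem: find $w\in\mathcal N_{kl}(b)$ and $\sigma\ge0$ such that
\begin{equation}\label{eq:eig}
 a(R_{kl}w,R_{kl}z)=\sigma^2a_{\Omega_{kl}}(w,z)\qquad\forall z\in\mathcal N_{kl}(b).
\end{equation}
Given $b$ and a threshold $\delta>0$, let $Z_{kl}\subset V_{kl}$ be spanned by $R_{kl}1$ and by the functions $R_{kl}w$, where $w$ runs through the eigenfunctions with $\sigma>\delta$, both for $b$ and for $b^*$. The coarse space is
\[
 V_0=V_{\mathcal W}+\sum_{kl}Z_{kl}.
\]
Its dimension will be measured by the function in (\ref{eq:m}), which can be written as
\[
 m_d(\ell,n)=n^{d-2}\int_0^n(1+t/\ell)^{1-d}\,dt.
\]
This function increases in both arguments. It satisfies $m_d(\ell,n)\le n^{d-1}$, and $m_d(C\ell,n)\le Cm_d(\ell,n)$ for $C\ge1$.

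\subsection{Symmetric preconditioner}

Take $b=a$, and let $\widetilde V_{kl}$ be the $a$-orthogonal complement of $Z_{kl}$ in $V_{kl}$. Define $T_k:V_h\to V_k$, $k=0,\dots,N$, and $T_{kl}:V_h\to\widetilde V_{kl}$ by
\[
 a(T_ku,v)=a_h(u,v)\quad\forall v\in V_k,\qquad a(T_{kl}u,v)=a_h(u,v)\quad\forall v\in\widetilde V_{kl},
\]
and set
\[
 T=T_0+\sum_{k=1}^NT_k+\sum_{kl}T_{kl}.
\]
The preconditioned system is $Tu_h=g$, where $g$ is computed from the right hand side of (\ref{eq:FVE}).

\begin{theorem}\label{thm:sym}
Assume (\ref{eq:coef}) and (\ref{eq:geom}). Let $0<\eps\le1/2$ and $\delta=\eps/(4\nu)$, and put $\eps'=\eps+(1+\eps)\eta$. Then $\|I-T\|_a\le\eps'$. In particular, for all $u\in V_h$,
\[
 a(Tu,Tu)\le(1+\eps')^2a(u,u),\qquad a(Tu,u)\ge(1-\eps')\,a(u,u).
\]
Moreover, with $\ell=\log(1/\eps)$,
\begin{equation}\label{eq:dim}
 \dim Z_{kl}\lesssim m_d(\ell,n),\qquad\dim V_0\lesssim N\,m_d(\ell,n).
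\end{equation}
\end{theorem}

The proof, given at the end of Section~\ref{sec:tools}, combines Theorem~\ref{thm:abs} with Propositions~\ref{prop:ass} and~\ref{prop:count}.

\subsection{Nonsymmetric preconditioner}

Assume (\ref{eq:coer}) and take $b=a_h$. To remove the term $\eta$, we depart from \cite{MRLV} in one more respect and eliminate the interior unknowns with the FVE matrix itself. Let $\mathcal Hu$ and $\mathcal H^*u$ be the functions in $V_h$ that agree with $u$ on $\Gamma$ and satisfy
\[
 a_h(\mathcal Hu,v)=a_h(v,\mathcal H^*u)=0\qquad\forall v\in V_k,\quad k=1,\dots,N.
\]
For $k=1,\dots,N$ and for a subspace $Y\subset W$, define $S_k:V_h\to V_k$ and $S_Y:V_h\to\mathcal HY$ by
\[
 a_h(S_ku,v)=a_h(u,v)\quad\forall v\in V_k,\qquad a_h(S_Yu,v)=a_h(u,v)\quad\forall v\in\mathcal H^*Y.
\]
The second problem is the Schur complement system restricted to $Y$. It has $\dim Y$ unknowns, and it is uniquely solvable because $a_h(\mathcal Hy,\mathcal H^*y)=a_h(\mathcal Hy,\mathcal Hy)$. We set
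\[
 S_0=S_{V_0},\qquad S_{kl}=S_{V_{kl}}-S_{Z_{kl}},\qquad S=S_0+\sum_{k=1}^NS_k+\sum_{kl}S_{kl}.
\]
The preconditioned system is $Su_h=\hat g$, where $\hat g$ is again computed from (\ref{eq:FVE}).

\begin{theorem}\label{thm:nsym}
Assume (\ref{eq:coef}), (\ref{eq:coer}) and (\ref{eq:geom}). Let $0<\eps\le1/2$ and $\delta=\eps\alpha^3/(4\nu M^3)$. Then $\|I-S\|_a\le\eps$. In particular, for all $u\in V_h$,
\[
 a(Su,Su)\le(1+\eps)^2a(u,u),\qquad a(Su,u)\ge(1-\eps)\,a(u,u).
\]
The bounds (\ref{eq:dim}) hold with $\ell=\log(1/\eps)$.
\end{theorem}

This theorem is proved together with Theorem~\ref{thm:sym}. Comparing with the polynomial $(1-z)^j$, we see that the residuals of GMRES in the inner product $a$ satisfy $\|r_j\|_a\le\eps^j\|r_0\|_a$ for $S$, and $\|r_j\|_a\le(\eps')^j\|r_0\|_a$ for $T$.

\begin{remark}
Let $d=2$. For fixed $\eps$, the logarithms in (\ref{eq:old}) are removed with $O(\log(1+n))$ coarse functions per edge. For $\eps=h\le1/2$ we use $O(\log(1/h)\log(1+n))$ functions per edge, and a single application of the nonsymmetric preconditioner gives $\|u_h-\hat g\|_a\le h\|u_h\|_a$. Besides the larger coarse problem, the price is the solution of (\ref{eq:eig}), whose order is at most the number of nodes on $\partial\Omega_{kl}$. We make no claim of optimal total work.
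\end{remark}

\subsection{Optimality of the coarse dimension}

By the \emph{model problem} we mean the following. We take $\Omega=(0,1)^d$ and $A=I$, so that $a_h=a$. The subdomains are $N\ge2^d$ equal cubes. Each is divided into $n^d$ equal cubes, and these are cut into the $d!$ simplices that correspond to the orderings of the coordinates.

\begin{theorem}\label{thm:lower}
There are $\eps_0,n_0>0$, depending only on $d$, such that the following holds for the model problem with $n\ge n_0$ and $0<\eps\le\eps_0$. Let
\[
 \mathcal B=\mathcal B_0+\sum_{k=1}^N\mathcal B_k+\sum_{kl}\mathcal B_{kl},
\]
where $\mathcal B_0:V_h\to V_h$, $\mathcal B_k:V_h\to V_k$ and $\mathcal B_{kl}:V_h\to V_{kl}$ are linear, and $\mathcal B_{kl}$ vanishes on the $a$-orthogonal complement of $V_{kl}$. If $\|I-\mathcal B\|_a\le\eps$, then
\[
 \rank\mathcal B_0\gtrsim N\,m_d(\log(1/\eps),n).
\]
\end{theorem}

This class contains $T$, $S$ and the operators of \cite{MRLV}, with any coarse space and with exact or inexact edge solvers. The conclusion also holds if $\|\mathcal B\|_a\le\beta_2$, $a(\mathcal Bu,u)\ge\beta_1a(u,u)$ with $\beta_1>0$, and the convergence factor $(1-\beta_1^2/\beta_2^2)^{1/2}$ of \cite{EES} is at most $\eps$. Indeed, this factor bounds $\|I-\beta_1\beta_2^{-2}\mathcal B\|_a$.

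\section{The abstract framework}\label{sec:abs}

The usual Schwarz theory, cf.\ \cite{TW}, loses fixed constants in the stable splitting and in the coloring argument. We therefore estimate the distance to the identity directly.

Let $V$ be a finite dimensional space with inner product $a$. Let $b$ be a bilinear form with
\[
 b(u,u)\ge\alpha\|u\|_a^2,\qquad|b(u,v)|\le M\|u\|_a\|v\|_a,
\]
and put $\kappa=M/\alpha\ge1$. For a subspace $X$, define $P_X,P_X^*:V\to X$ by $b(P_Xu,v)=b(u,v)$ and $b(v,P_X^*u)=b(v,u)$ for all $v\in X$. C\'ea's lemma and the definitions give
\begin{equation}\label{eq:cea}
 \|u-P_Xu\|_a\le\kappa\dist_a(u,X),\qquad b(P_Xu,v)=b(P_Xu,P_X^*v)=b(u,P_X^*v),
\end{equation}
and the first estimate also holds for $P_X^*$.

We are given a subspace $X_0$. For each $e$ in a finite set we are also given subspaces $U_e$ and $X_e\subset U_e\cap X_0$, a linear map $R_e:V\to U_e$, and a seminorm $|\cdot|_e\le\|\cdot\|_a$. We make three assumptions.

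\begin{itemize}
\item[(A1)] $(I-\sum_eR_e)V\subset X_0$, \ $R_eX_0\subset X_e$, \ and \ $(I-R_e)U_e\subset X_e$.
\item[(A2)] For $u\in V$ and $v_e\in U_e$, both $|b(u,v_e)|$ and $|b(v_e,u)|$ are at most $M|u|_e\|v_e\|_a$, and
\[
 \sum_e|u|_e^2\le\nu\|u\|_a^2,\qquad\Big\|\sum_ev_e\Big\|_a^2\le\nu\sum_e\|v_e\|_a^2.
\]
\item[(A3)] If $P_{U_e}w=0$ or $P_{U_e}^*w=0$, then $\dist_a(R_ew,X_e)\le\delta|w|_e$.
\end{itemize}
Put $Q_e=P_{U_e}-P_{X_e}$, $Q_e^*=P_{U_e}^*-P_{X_e}^*$, and
\begin{equation}\label{eq:P}
 P=P_{X_0}+\sum_eQ_e.
\end{equation}

\begin{theorem}\label{thm:abs}
Under (A1)--(A3), $\|I-P\|_a\le4\nu\kappa^3\delta$.
\end{theorem}

The proof rests on the following local estimate.

\begin{lemma}\label{lem:loc}
For $u\in V$ let $u_e=(I-P_{X_e})R_eu$. Then
\[
 \|u_e-Q_eu\|_a\le2\kappa^2\delta|u|_e.
\]
Moreover, $\|Q_e^*z\|_a\le2\kappa^2\delta|z|_e$ for all $z\in X_0$.
\end{lemma}

\begin{proof}
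Let $w=u-P_{U_e}u$. Coercivity and (A2) give $\|P_{U_e}u\|_a\le\kappa|u|_e$, so $|w|_e\le2\kappa|u|_e$. Since $X_e\subset U_e$, we have $Q_e=(I-P_{X_e})P_{U_e}$. By (A1), $P_{U_e}u$ and $R_eP_{U_e}u$ differ by an element of $X_e$. Hence
\[
 u_e-Q_eu=(I-P_{X_e})R_ew,
\]
and the first claim follows from (\ref{eq:cea}) and (A3). The assumptions do not change when $b$ is replaced by $b^*$, so the same bound holds for $(I-P_{X_e}^*)R_ez-Q_e^*z$. For $z\in X_0$ the first of these two terms vanishes, because $R_ez\in X_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
By (A1) and $X_e\subset X_0$, we have $u-\sum_eu_e\in X_0$. Consequently,
\[
 u-Pu=(I-P_{X_0})\sum_e(u_e-Q_eu)-z,\qquad z=P_{X_0}\sum_eQ_eu.
\]
By (\ref{eq:cea}), (A2) and Lemma~\ref{lem:loc}, the first term on the right has norm at most $2\nu\kappa^3\delta\|u\|_a$. For the second term, the same three facts yield
\begin{align*}
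 \alpha\|z\|_a^2\le b(z,z)&=\sum_eb(Q_eu,z)=\sum_eb(u,Q_e^*z)\\
 &\le2M\kappa^2\delta\sum_e|u|_e|z|_e\le2M\nu\kappa^2\delta\|u\|_a\|z\|_a.
\end{align*}
Thus $\|z\|_a\le2\nu\kappa^3\delta\|u\|_a$ as well.
\end{proof}

\section{Technical tools}\label{sec:tools}

This section contains three propositions. They give the properties of the FVE form, verify (A1)--(A3), and count the large eigenvalues of (\ref{eq:eig}). The first is standard, cf.\ \cite{BR} and \cite[Proposition 6.1]{MRLV}, and we include its short proof.

\begin{proposition}\label{prop:fve}
The bound (\ref{eq:M}) holds with $M\lesssim1$, and
\[
 \eta\lesssim\max_\tau\ \sup_{x,y\in\mathrm{int}\,\tau}\frac{|A(x)-A(y)|}{\lambda(x)}.
\]
\end{proposition}

\begin{proof}
The fluxes in $a_{h,\tau}$ cancel in pairs, so we may subtract from $v$ its value at the centroid. Hence $|a_{h,\tau}(u,v)|\lesssim\sup_\tau|A|\,h_\tau^d|\nabla u||\nabla v|$, which gives (\ref{eq:M}).

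Suppose that $A$ is constant on $\tau$. Let $q=A\nabla u$, and let $\phi_x$ be the barycentric coordinate of a vertex $x$. The set $\omega_x$ covers the fraction $1/d$ of each facet containing $x$, and this is also the mean of $\phi_x$ on that facet. By the divergence theorem,
\[
 -\int_{\partial\omega_x\cap\,\mathrm{int}\,\tau}q\cdot\mathbf n=\int_{\omega_x\cap\partial\tau}q\cdot\mathbf n=\int_{\partial\tau}\phi_x\,q\cdot\mathbf n=\int_\tau q\cdot\nabla\phi_x.
\]
So $a_{h,\tau}=a_\tau$ in this case. In general we may therefore replace $A$ by $A-A(y)$, $y\in\mathrm{int}\,\tau$, in the difference $a_{h,\tau}-a_\tau$, and bound both terms as above.
\end{proof}

From now on we assume (\ref{eq:coer}) whenever $b\ne a$. For $b=a$ we take $\alpha=M=1$. In all cases $b=\sum_\tau b_\tau$, with element forms that satisfy (\ref{eq:M}).

\begin{proposition}\label{prop:ass}
Assumptions (A1)--(A3) hold for $V=V_h$, with $e=kl$ running over the edges, and
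\[
 X_0=V_0+\sum_{k=1}^NV_k,\qquad X_{kl}=Z_{kl}+V_k+V_l,\qquad|u|_{kl}=\|u\|_{\Omega_{kl}}.
\]
\end{proposition}

\begin{proof}
A function $u\in V_h$ belongs to $X_0$ if and only if $R_{kl}u\in Z_{kl}$ for every edge. This gives the first two parts of (A1). If $u\in U_{kl}$, then $u-R_{kl}u\in V_k+V_l$, which gives the third.

Functions in $U_{kl}$ are supported in $\overline\Omega_{kl}$, and each subdomain lies in at most $\nu$ of the sets $\Omega_{kl}$. So (A2) follows from (\ref{eq:M}) and the Cauchy--Schwarz inequality.

For $w$ as in (A3), the restriction $w_{|\Omega_{kl}}$ is a constant plus a linear combination of eigenfunctions of (\ref{eq:eig}), for $b$ or for $b^*$. The map $R_{kl}$ takes the constant and the eigenfunctions with $\sigma>\delta$ into $Z_{kl}$. By orthogonality, the image of the remaining part has norm at most $\delta\|w\|_{\Omega_{kl}}$.
\end{proof}

The eigenvalue count requires two lemmas. The first is a finite dimensional form of the determinant argument, cf.\ \cite{CM,Li}.

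\begin{lemma}\label{lem:det}
Let $q_0\le q_1\le\dots\le q_L$ be seminorms on a finite dimensional space, induced by semidefinite quadratic forms. Suppose that, for $j=1,\dots,L$, we have $q_{j-1}\le q_j/2$ on a subspace of codimension $p_j$. Then $q_0\le2^{-L/2}q_L$ on a subspace of codimension at most $\frac2L\sum_jp_j$.
\end{lemma}

\begin{proof}
Let $p$ be the number of positive eigenvalues of the form $q_0^2-2^{-L}q_L^2$. This form is nonpositive on a subspace of codimension $p$, so it suffices to bound $p$. Suppose that $p\ge1$, and let $E$ be a subspace of dimension $p$ on which the form is positive definite. All the $q_j$ are norms on $E$. Let $\Delta_j>0$ be the Gram determinant of $q_j^2$ in a fixed basis of $E$. Then $\Delta_0>2^{-Lp}\Delta_L$.

The eigenvalues of $q_{j-1}^2$ relative to $q_j^2$ on $E$ are at most one. By the minimax principle, at least $p-p_j$ of them are at most $1/4$. Hence $\Delta_{j-1}\le4^{p_j-p}\Delta_j$. Multiplying over $j$ gives $-Lp<2\sum_jp_j-2Lp$, as required.
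\end{proof}

Now fix an edge and a form $b$, and write $\mathcal N=\mathcal N_{kl}(b)$. Let $K\ge2$ be an integer. We divide $\Omega_{kl}$ into $K$ layers by means of the functions
\[
 r(x)=\frac{\rho_{kl}(x)}{4K},\qquad
 \psi(x)=\begin{cases}\dist(x,\Gamma_{kl})/r(x),&x\in\Omega_{kl},\\ 4K,&x\notin\Omega_{kl}.\end{cases}
\]
We have $0\le\psi\le4K$, and $\psi=0$ on $\Gamma_{kl}$. For all $x,y\in\mathbb R^d$,
\begin{equation}\label{eq:lip}
 |r(x)-r(y)|\le\tfrac14|x-y|,\qquad r(x)\,|\psi(x)-\psi(y)|\le|x-y|.
\end{equation}
The first inequality is clear. For the second, put $s=\psi(y)/(4K)$. Then
\[
 r(x)(\psi(x)-\psi(y))=(1-s)\dist(x,\Gamma_{kl})-s\dist(x,\mathbb R^d\setminus\Omega_{kl})
\]
is a $1$-Lipschitz function of $x$ that vanishes at $y$. We define
\[
 G_j=\{x\in\Omega_{kl}:\psi(x)\le4j\},\qquad j=0,\dots,K.
\]
The next lemma is a discrete Caccioppoli inequality for these sets. It takes into account that near $\partial\Gamma_{kl}$ the layers are thinner than the elements.

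\begin{lemma}\label{lem:layer}
There are subspaces $\mathcal N_j\subset\mathcal N$ of codimension $p_j$, $j=1,\dots,K$, such that
\begin{equation}\label{eq:step}
 \max\{\|R_{kl}w\|_a,\ \|w\|_{G_{j-1}}\}\le\tfrac12\|w\|_{G_j}\qquad\forall w\in\mathcal N_j,
\end{equation}
and
\begin{equation}\label{eq:J}
 \sum_{j=1}^Kp_j\lesssim\mathcal J:=\int_{\Omega_{kl}}\frac{dx}{r\,(h_{kl}+r)^{d-1}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\theta\le1/3$. It will be fixed in Step 2, and until then the hidden constants do not depend on it. For an element $\tau\subset\overline\Omega_{kl}$, let $r_\tau=r(x_\tau)>0$ be the maximum of $r$ on $\tau$. By (\ref{eq:lip}),
\begin{equation}\label{eq:osc}
 |\psi-\psi(x_\tau)|\le h_\tau/r_\tau\qquad\mbox{on }\tau.
\end{equation}
We call $\tau$ \emph{small} if $h_\tau\le\theta r_\tau$, and \emph{large} otherwise. Let
\[
 \chi_j=\min\{1,\max\{0,4j-1-\psi\}\}.
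\]
This function equals one where $\psi\le4j-2$, and zero where $\psi\ge4j-1$.

\emph{Step 1: the subspaces.} Let $\Sigma_j$ be the union of the small elements on which $\chi_j$ is not constant. By (\ref{eq:osc}), we have $4j-2-2\theta<\psi<4j-1+2\theta$ on $\Sigma_j$. By the Besicovitch covering theorem, $\Sigma_j$ is covered by closed balls $B_{ji}$, with centers $x_{ji}\in\Sigma_j$ and radii $\theta r(x_{ji})$, whose overlap is bounded in terms of $d$. From (\ref{eq:lip}) and the smallness of an element containing $x_{ji}$, we obtain
\begin{equation}\label{eq:ball}
 4j-3<\psi<4j,\qquad r\simeq r(x_{ji})\gtrsim h_{kl}\qquad\mbox{on }B_{ji}.
\end{equation}
In particular, $B_{ji}\subset G_j\setminus G_{j-1}$, and $B_{ji}$ lies entirely in $\Omega_k$ or entirely in $\Omega_l$.

Let $\mathcal N_j$ consist of the $w\in\mathcal N$ that have mean value zero on every ball $B_{ji}$, and vanish on every large element on which $\chi_j$ is not constant.

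\emph{Step 2: proof of (\ref{eq:step}).} Let $w\in\mathcal N_j$, and put $v_s=I_h(\chi_j^sw)$ for $s=1,2$. Since $\chi_j=0$ outside $\Omega_{kl}$, both functions belong to $U_{kl}$. On each element $\tau\subset\overline\Omega_{kl}$ write
\[
 v_s=c_\tau^sw+e_s,\qquad c_\tau=\chi_j(x_\tau).
\]
If $\tau\not\subset\Sigma_j$, then $\chi_j$ is constant on $\tau$ or $w=0$ on $\tau$, and so $e_s=0$. If $\tau\subset\Sigma_j$, then by (\ref{eq:osc}) the nodal values of $e_s$ are bounded by $2h_\tau r_\tau^{-1}\|w\|_{L^\infty(\tau)}$. Inverse inequalities then give $|e_s|_{H^1(\tau)}\lesssim r_\tau^{-1}\|w\|_{L^2(\tau)}$. We apply the Poincar\'e inequality on the balls, on each of which $\lambda$ is constant, and get
\[
 \sum_{\tau\subset\Sigma_j}\|e_s\|_\tau^2\lesssim\int_{\Sigma_j}\frac{\lambda w^2}{r^2}\,dx\lesssim\theta^2\sum_i\int_{B_{ji}}\lambda|\nabla w|^2\,dx\lesssim\theta^2\|w\|_{G_j}^2.
\]
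Since $b(w,v_2)=0$ and $\Sigma_j\subset G_j$, coercivity and (\ref{eq:M}) now yield
\begin{align*}
 \alpha\|v_1\|_a^2&\le b(v_1,v_1)-b(w,v_2)\\
 &=\sum_{\tau\subset\Sigma_j}\big(c_\tau b_\tau(w,e_1)+c_\tau b_\tau(e_1,w)+b_\tau(e_1,e_1)-b_\tau(w,e_2)\big)
 \lesssim\theta\|w\|_{G_j}^2.
\end{align*}
We fix $\theta\simeq1$ so small that $\|v_1\|_a\le\frac12\|w\|_{G_j}$.

The function $R_{kl}w$ is discrete harmonic and agrees with $v_1$ on $\Gamma$, so $\|R_{kl}w\|_a\le\|v_1\|_a$. Next, let $\tau$ meet $G_{j-1}$. If $\tau$ is small, then $\chi_j=1$ on $\tau$ by (\ref{eq:osc}). If $\tau$ is large, then $\chi_j=1$ on $\tau$ or $w=0$ on $\tau$. In all cases $v_1=w$ on $\tau$. Hence $\|w\|_{G_{j-1}}\le\|v_1\|_a$, and (\ref{eq:step}) is proved.

\emph{Step 3: proof of (\ref{eq:J}).} By (\ref{eq:ball}), the integral of $r^{-1}(h_{kl}+r)^{1-d}$ over a ball $B_{ji}$ is $\gtrsim1$. Balls with different $j$ are disjoint, and balls with the same $j$ have bounded overlap. The total number of balls is therefore $\lesssim\mathcal J$.

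Let $\tau$ be large, so that $h_{kl}+r\lesssim h_\tau$ on $\tau$. By (\ref{eq:osc}), the number of indices $j$ for which $\chi_j$ is not constant on $\tau$ is at most
\[
 2+\frac{h_\tau}{r_\tau}\lesssim\frac{h_\tau}{r_\tau}\lesssim\int_\tau\frac{dx}{r\,(h_{kl}+r)^{d-1}}.
\]
For each of them $\tau$ contributes $d+1$ linear conditions. Summation over the large elements completes the proof.
\end{proof}

We can now prove the main estimate of this section.

\begin{proposition}\label{prop:count}
For $0<\delta\le1/2$, the number of eigenvalues of (\ref{eq:eig}) with $\sigma>\delta$, counted with multiplicity, is $\lesssim m_d(\log(1/\delta),n)$.
\end{proposition}

\begin{proof}
Let $L=\lceil2\log_2(1/\delta)\rceil$. Apply Lemma~\ref{lem:layer} with $K=2L$, and put $p=\sum_jp_j$. There is an index $i\le L$ with $p_i\le p/L$. We apply Lemma~\ref{lem:det} to the seminorms $\|\cdot\|_{G_i},\dots,\|\cdot\|_{G_{i+L}}$ on $\mathcal N$, and intersect the resulting subspace with $\mathcal N_i$. This gives a subspace of codimension at most $3p/L$ on which
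\[
 \|R_{kl}w\|_a\le\|w\|_{G_i}\le2^{-L/2}\|w\|_{G_{i+L}}\le\delta\|w\|_{\Omega_{kl}}.
\]
By the minimax principle, at most $3p/L\lesssim\mathcal J/K$ eigenvalues have $\sigma>\delta$.

It remains to evaluate $\mathcal J$. The function $F(t)=t^{-1}(h_{kl}+t/(4K))^{1-d}$ decreases to zero. By Fubini's theorem and (\ref{eq:geom}),
\begin{align*}
 \frac{\mathcal J}{4K}=\int_{\Omega_{kl}}F(\rho_{kl})\,dx
 &\le C_GH_{kl}^{d-2}\int_0^\infty(-F'(t))\min\{t,H_{kl}\}^2\,dt\\
 &=2C_GH_{kl}^{d-2}\int_0^{H_{kl}}tF(t)\,dt=2C_G\,m_d(4K,H_{kl}/h_{kl}).
\end{align*}
Since $K\lesssim\log(1/\delta)$ and $H_{kl}/h_{kl}\le n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:sym} and~\ref{thm:nsym}]
In both cases $4\nu\kappa^3\delta=\eps$. By Proposition~\ref{prop:ass} and Theorem~\ref{thm:abs}, the operator (\ref{eq:P}) satisfies $\|I-P\|_a\le\eps$.

For $b=a$, the operator $P$ is the sum of the orthogonal projections onto $V_0,\dots,V_N$ and onto the spaces $\widetilde V_{kl}$. Thus $T=P\mathcal K$, where $a(\mathcal Ku,v)=a_h(u,v)$ for all $u,v\in V_h$. As $\|I-\mathcal K\|_a=\eta$, we obtain $\|I-T\|_a\le\eps+(1+\eps)\eta$.

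For $b=a_h$ we show that $S=P$. Let $J\subset\{1,\dots,N\}$, and let $Y\subset W$ be a space of functions supported in $\bigcup_{k\in J}\overline\Omega_k$. The space $X=Y+\sum_{k\in J}V_k$ does not change if $Y$ is replaced by $\mathcal HY$ or by $\mathcal H^*Y$. Testing with $\mathcal H^*Y$ and with each $V_k$, $k\in J$, shows that
\[
 P_X=S_Y+\sum_{k\in J}S_k.
\]
Taking $Y=V_0$, $V_{kl}$ and $Z_{kl}$, we find $P_{X_0}=S_0+\sum_{k=1}^NS_k$ and $Q_{kl}=S_{kl}$. Hence $S=P$.

We turn to (\ref{eq:dim}). Since $\ell\ge\log2$ and $n\ge1$, we have $\log(1/\delta)\lesssim\ell$ and $m_d(\ell,n)\gtrsim n^{d-2}\ge1$. Proposition~\ref{prop:count}, for $b$ and for $b^*$, then gives the bound on $\dim Z_{kl}$.

Finally, every node $x\in\mathcal W$ lies in the closure of some edge $\Gamma_{kl}$, and then $\rho_{kl}(x)=0$. Choose an element of $\overline\Omega_{kl}$ with vertex $x$, and shrink it towards $x$ to diameter $h_{kl}$. The resulting simplex has volume $\gtrsim h_{kl}^d$, and $\rho_{kl}\le2h_{kl}$ on it. Almost every point lies in at most $d+1$ of these simplices. By (\ref{eq:geom}), each edge therefore accounts for $\lesssim n^{d-2}$ nodes of $\mathcal W$. There are at most $\nu N/2$ edges, so $\dim V_0\lesssim Nm_d(\ell,n)$.
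\end{proof}

\section{The model problem}\label{sec:model}

In this section we prove Theorem~\ref{thm:lower}, by showing that two adjacent edges are coupled through many modes. All constants depend only on $d$.

We rescale so that the nodes form an integer lattice. Each element has one edge parallel to each coordinate axis, and the stiffness matrix is the standard $(2d+1)$-point difference Laplacian. Consider a block $(-n,n)^d$ of $2^d$ subdomains. Let $E_1$ and $E_2$ be the edges of the subdomain $(0,n)^d$ that lie in $\{x_1=0\}$ and $\{x_2=0\}$, and let $V_{E_1}$ and $V_{E_2}$ be their edge spaces. Both are supported in the closed block. The exchange of $x_1$ and $x_2$ defines an isometry $y\mapsto\bar y$ from $V_{E_2}$ onto $V_{E_1}$.

\begin{lemma}\label{lem:couple}
There are constants $K_0,c_0>0$ such that, for every real $K$ with $K_0\le K\le c_0n$, there is a subspace $Y\subset V_{E_2}$ with $\dim Y\gtrsim m_d(K,n)$ and
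\[
 -a(y,\bar y)\gtrsim e^{-8K}\|y\|_a^2\qquad\forall y\in Y.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: separation of variables.} For $1\le i<n$ let
\[
 s_i(j)=\sqrt{2/n}\,\sin(ij\pi/n),\qquad\mu_i=4\sin^2(i\pi/(2n)).
\]
These are the orthonormal eigenvectors and the eigenvalues of the matrix $D=\mathrm{tridiag}(-1,2,-1)$ of order $n-1$. For $d=3$ we use a second index $1\le q\le n/8$. For $d=2$ we put $q=0$ and $\mu_0=0$, and omit the factor $s_q(x_3)$. We only consider indices with $\max\{q,1\}\le i\le n/2$, for which
\[
 \zeta_i:=\mu_i+\mu_q/2\simeq i^2/n^2,\qquad s_i(1)^2\simeq i^2/n^3.
\]

Let $y_{iq}\in V_{E_2}$ have the nodal values $s_i(x_1)s_q(x_3)$ on $E_2$. In the two adjacent subdomains its nodal values are $s_i(x_1)\phi_{iq}(x_2)s_q(x_3)$. The profile $\phi_{iq}$ minimizes
\[
 \sum_j(\phi(j+1)-\phi(j))^2+(\mu_i+\mu_q)\sum_j\phi(j)^2
\]
subject to $\phi(0)=1$ and $\phi(\pm n)=0$, and the minimum is $\|y_{iq}\|_a^2$. A hat function of half-width $\lceil n/i\rceil$ shows that $\|y_{iq}\|_a^2\lesssim i/n$. The functions $y_{iq}$ are mutually $a$-orthogonal.

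On $\{1,\dots,n-1\}$, the vector $(D+\mu_i+\mu_q)\phi_{iq}$ is the first unit vector. Only the nodes of $E_1$ contribute to $a(y_{iq},\bar y_{jq'})$, and there the difference Laplacian of $y_{iq}$ equals $-s_i(1)\phi_{iq}(x_2)s_q(x_3)$. Hence $a(y_{iq},\bar y_{jq'})=0$ for $q\ne q'$, while
\[
 -a(y_{iq},\bar y_{jq})=\frac{s_i(1)s_j(1)}{\zeta_i+\zeta_j}=\frac{s_i(1)s_j(1)}{2\sqrt{\zeta_i\zeta_j}}\sech(t_i-t_j),\qquad t_i=\tfrac12\log\zeta_i.
\]
We may thus treat each $q$ separately. For $y=\sum_iz_i\sqrt{\zeta_i}\,s_i(1)^{-1}y_{iq}$ we have
\begin{equation}\label{eq:forms}
 -a(y,\bar y)=\frac12\sum_{i,j}z_iz_j\sech(t_i-t_j),\qquad\|y\|_a^2\lesssim\sum_ii\,z_i^2.
\end{equation}

\emph{Step 2: the subspace.} Since $\mu_{i+1}-\mu_i\simeq i/n^2$, there are constants $0<c_2\le1\le C_2$ with
\[
 c_2/i\le t_{i+1}-t_i\le C_2/i.
\]
Let $i_0=\max\{q,\lceil2C_2K\rceil\}$ and $i_1=\lfloor n/2\rfloor$. If $K_0\ge1$ and $c_0$ is small, then $i_0\le n/8$. Consider those intervals
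\[
 \big[\,t_{i_0}+3p/K,\ t_{i_0}+(3p+1)/K\,\big],\qquad p=0,1,\dots,
\]
that are contained in $[t_{i_0},t_{i_1}]$. Let $I_p$ be the set of indices $i$ for which $t_i$ lies in the $p$th interval. For $i_0\le i\le i_1$ we have $t_{i+1}-t_i\le1/(2K)$, and hence
\[
 w_p:=\sum_{i\in I_p}\frac1i\ge\frac1{C_2}\sum_{i\in I_p}(t_{i+1}-t_i)\ge\frac1{2C_2K}.
\]
We take $z_i=\gamma_p/i$ for $i\in I_p$, with arbitrary real numbers $\gamma_p$, and $z_i=0$ otherwise. Let $Y$ be the sum over $q$ of the spaces so obtained.

We have $t_{i_1}-t_{i_0}\ge c_2\log(i_1/i_0)\gtrsim1$. For $K_0$ large, the number of intervals is therefore $\gtrsim K\log(i_1/i_0)$. For $d=2$ and $c_0$ small, this gives $\dim Y\gtrsim K\log(1+n/K)$. For $d=3$, summation over $q$ gives $\dim Y\gtrsim Kn\ge m_3(K,n)$.

\emph{Step 3: the lower bound.} Following \cite{In}, we compare $\sech$ with a compactly supported kernel. Let $\Psi$ be the centered cubic B-spline. It vanishes outside $(-2,2)$, it satisfies $\Psi\ge1/6$ and $\Psi''\ge-2$ on $[-1,1]$, and its Fourier transform is $\widehat\Psi(\xi)=(\sin(\xi/2)/(\xi/2))^4$. Put $\Phi=25\Psi+\Psi''$. Then $\Phi(t)\ge2$ for $|t|\le1$, and $\Phi(t)=0$ for $|t|\ge2$. The transform $\widehat\Phi=(25-\xi^2)\widehat\Psi$ is integrable, at most $25$, and nonpositive for $|\xi|\ge5$.

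The transform of $\sech$ is $\pi\sech(\pi\xi/2)$. It is positive, and at least $\pi e^{-8K}$ for $|\xi|\le5K$. Since $25/8<\pi$, the function
\[
 \sech t-\tfrac18Ke^{-8K}\Phi(Kt)
\]
has a nonnegative Fourier transform, and so it is a positive semidefinite kernel. The intervals have length $1/K$ and are at least $2/K$ apart, and $z_i$ has one sign on each $I_p$. Therefore
\[
 \sum_{i,j}z_iz_j\sech(t_i-t_j)\ge\frac K4e^{-8K}\sum_p\gamma_p^2w_p^2\gtrsim e^{-8K}\sum_p\gamma_p^2w_p=e^{-8K}\sum_ii\,z_i^2.
\]
Together with (\ref{eq:forms}), this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose at least $N/3^d$ disjoint blocks of $2^d$ subdomains. Let $\mathcal U$ be the sum of their spaces $V_{E_1}$. Let $\mathcal Y$ be the space of functions in $V_h$ that vanish at the nodes of all these edges $E_1$. Then $\dim\mathcal Y=\dim\mathcal U^\perp$, where the complement is taken with respect to $a$.

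If $u\in\mathcal U^\perp\cap\ker\mathcal B_0$, then the terms of $\mathcal Bu$ that belong to the chosen edges vanish, so $\mathcal Bu\in\mathcal Y$. We may assume $\eps\le1/2$, so that $\|u\|_a\le2\|\mathcal Bu\|_a$ and $\mathcal B$ is injective. Hence
\[
 \mathcal Y_1=\mathcal B(\mathcal U^\perp\cap\ker\mathcal B_0)
\]
has codimension at most $\rank\mathcal B_0$ in $\mathcal Y$. For $y=\mathcal Bu\in\mathcal Y_1$ and $v\in\mathcal U$,
\begin{equation}\label{eq:weak}
 |a(y,v)|=|a(\mathcal Bu-u,v)|\le2\eps\|y\|_a\|v\|_a.
\end{equation}

Let $\ell=\log(1/\eps)$ and $K=\min\{\ell/16,c_0n\}$. For suitable $\eps_0$ and $n_0$ we have $K\ge K_0$. Let $\mathcal Y_2\subset\mathcal Y$ be the sum, over the blocks, of the spaces given by Lemma~\ref{lem:couple}. For $y\in\mathcal Y_2$, define $\bar y\in\mathcal U$ block by block. Then
\[
 -a(y,\bar y)\gtrsim e^{-8K}\|y\|_a^2\ge\sqrt\eps\,\|y\|_a\|\bar y\|_a.
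\]
If $\eps_0$ is small, this and (\ref{eq:weak}) force $\mathcal Y_1\cap\mathcal Y_2=\{0\}$. Consequently,
\[
 \rank\mathcal B_0\ge\dim\mathcal Y_2\gtrsim N\,m_d(K,n).
\]
If $K=\ell/16$, then $m_d(K,n)\ge m_d(\ell,n)/16$. If $K=c_0n$, then $m_d(K,n)\simeq n^{d-1}\ge m_d(\ell,n)$. The theorem follows in both cases.
\end{proof}

\end{document}
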